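# Two-stage Submodular Maximization via Randomized Greedy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Balkanski, Krause, Mirzasoleiman and Singer (2016): two-stage submodular maximization admits an approximation ratio that tends to $1-1/e$ as the second-stage budget $k$ grows. Their proof combines the multilinear extension, the continuous greedy algorithm and contention resolution schemes. We replace all three by a greedy algorithm that samples one element per round from a linear program. Its analysis consists of the classical greedy recurrence and the variance of a binomial random variable, and it gives the stronger ratio $1-1/e-1/(2\sqrt{k})$. A weighted version of the algorithm has ratio above $0.54$ for every $k$.

## 1. Introduction

In this paper, we revisit the task of compressing a data set for several objectives at once. As an example, a library can stock $l$ books, and each of $m$ readers will borrow the $k$ stocked books that together suit that reader best. When the readers' utilities are monotone and submodular, maximizing their total utility is the *two-stage submodular maximization* problem. It was introduced by Balkanski et al. (2016), whose main result is the following.

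**Theorem 1.1** (Balkanski et al., 2016, Theorem 3.3). *For every $0<\epsilon<1/2$ and every inverse-polynomial $\delta>0$, two-stage submodular maximization has a randomized polynomial-time algorithm whose expected approximation ratio is at least*

$$1-\frac1e-\frac{1}{k^{1/2-\epsilon}}-2e^{-\Omega(k^{2\epsilon})}-\delta .$$

The original proof passes to a larger ground set, identifies a correlated relaxation with a multilinear extension, and rewrites the constraints as a downward-closed polytope. It then shrinks both budgets, optimizes, and rounds. Most of the work is done by three imported results: the analysis of continuous greedy (Vondrák, 2008), the rounding theorem for monotone contention resolution schemes, and a scheme for cardinality constraints based on Chernoff bounds (Chekuri et al., 2011).

We prove the theorem with a different algorithm, which needs none of these steps. The only nonelementary fact we use is that linear programs with rational data can be solved in polynomial time (Khachiyan, 1979). The original algorithm also solves linear programs, inside continuous greedy.

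- **Randomized greedy.** We select one element in each of $l$ rounds, so the first-stage constraint holds automatically. A linear program decides which functions are offered the element, subject to each function receiving an offer with probability exactly $k/l$. The usual greedy analysis then applies, except for functions that run out of room early. The number of offers to a function is binomial with mean $k$, so this exception costs at most $1/(2\sqrt k)$. The complete proof is in Section 3.
- **Weighted greedy.** Theorem 1.1 says little for small $k$, which Balkanski et al. treat separately by local search. In Section 4, we reweight the same linear program and obtain a ratio above $0.54$ for all $k$. This refinement is not needed for Theorem 1.1.

## 2. Two-Stage Submodular Maximization

Let $f_1,\dots,f_m$ be functions on the subsets of $N=\{a_1,\dots,a_n\}$, given by value oracles that return rationals of polynomial length. Write $f(a\mid T)=f(T\cup\{a\})-f(T)$ and $z^+=\max\{z,0\}$. Each $f_j$ is monotone, satisfies $f_j(\emptyset)=0$, and is submodular: $f_j(a\mid T)\ge f_j(a\mid T')$ whenever $T\subseteq T'$ and $a\notin T'$. Adding the elements of a set $A$ to $T$ one at a time, submodularity gives

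$$\sum_{a\in A}f_j(a\mid T)\ \ge\ f_j(A\cup T)-f_j(T). \tag{1}$$

A *feasible solution* is a set $S\subseteq N$ with $|S|\le l$, together with sets $T_1,\dots,T_m\subseteq S$ with $|T_j|\le k$. Its value is $\sum_j f_j(T_j)$. The optimal value is therefore

$$\mathrm{OPT}=\max_{|S|\le l}F(S),\qquad\text{where}\quad F(S)=\sum_{j=1}^m\ \max_{T\subseteq S,\ |T|\le k}f_j(T).$$

Replacing $l$ by $\min\{l,n\}$ and then $k$ by $\min\{k,l\}$ does not change the feasible solutions, so we assume $1\le k\le l\le n$. We fix an optimal solution $O,O_1,\dots,O_m$. By monotonicity, we may enlarge these sets so that $|O|=l$ and $|O_j|=k$ for all $j$.

### 2.1. Warm up: sampling from the optimal solution

Suppose that we could draw a uniformly random $a\in O$ and add it to $T_j$ for every $j$ with $a\in O_j$. By (1) and monotonicity, this step would close at least a $1/l$ fraction of the gap to $\mathrm{OPT}$ in expectation. It would also give each function an element with probability $k/l$, so $l$ steps would use up each second-stage budget exactly, on average.

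*Can we take such a step without knowing the optimal solution?*

Both the expected gain and the probability that a function receives an element are linear in the distribution of the step. A linear program can therefore find a step that is at least as good.

## 3. Randomized Greedy

In this section, we turn this observation into an algorithm and prove Theorem 1.1.

**The linear program.** We use the constraints of Balkanski et al., with both budgets tight. Let $P$ be the set of vectors $\mathbf x=(x_i,x_{ij})_{i\in[n],j\in[m]}$ satisfying

$$\sum_i x_i=l,\qquad \sum_i x_{ij}=k\quad\forall j,\qquad 0\le x_{ij}\le x_i\le 1\quad\forall i,j.$$

This polytope contains the indicator vector $\mathbf x^\star$ of the optimal solution, given by $x^\star_i=\mathbf 1[a_i\in O]$ and $x^\star_{ij}=\mathbf 1[a_i\in O_j]$.

**The algorithm.** We call function $j$ *full* if $|T_j|=k$.

> **Algorithm 1** OFFER-GREEDY
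>
> Start with $S=T_1=\dots=T_m=\emptyset$, and repeat the following for $l$ rounds.
>
> 1. Let $J$ be the set of functions that are not full.
> 2. Find $\mathbf x\in P$ maximizing $\sum_{j\in J}\sum_i x_{ij}\,f_j(a_i\mid T_j)$.
> 3. Draw one element, choosing $a_i$ with probability $x_i/l$, and add it to $S$.
> 4. For each $j\in[m]$, *offer* the drawn element $a_i$ to $j$ with probability $x_{ij}/x_i$. If it is offered and $j\in J$, add it to $T_j$.
>
> Return $S,T_1,\dots,T_m$.

The output is feasible on every run. An element may be drawn or offered more than once, and adding it to a set that already contains it has no effect. Full functions keep receiving offers only to simplify the analysis.

**Analysis of the algorithm.** In every round and for every $j$, whatever happened in earlier rounds,

$$\Pr[a_i\text{ is offered to }j\mid\text{past}]=\frac{x_{ij}}{l},\qquad \Pr[j\text{ receives an offer}\mid\text{past}]=\frac kl. \tag{2}$$

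The second probability does not depend on the past. Hence the total number $B$ of offers to a given function is binomial with parameters $l$ and $k/l$. Since $\mathbf E B=k$,

$$\mathbf E(B-k)^+=\tfrac12\,\mathbf E|B-k|\le\tfrac12\sqrt{\operatorname{Var}B}=k\eta,\qquad\text{where}\quad \eta:=\frac12\sqrt{\frac1k-\frac1l}. \tag{3}$$

It follows that a function is full for only a small fraction of the rounds.

**Lemma 3.1.** *Let $q_{jt}$ be the probability that $j$ is full at the start of round $t$. Then $\frac1l\sum_{t=1}^l q_{jt}\le\eta$.*

*Proof.* By (2), the expected number of offers that reach $j$ when it is already full is $\frac kl\sum_t q_{jt}$. It takes at least $k$ offers to become full, so there are at most $(B-k)^+$ such offers. Apply (3) and divide by $k$. □

**Theorem 3.2.** OFFER-GREEDY *runs in polynomial time and returns a feasible solution with*

$$\mathbf E\sum_{j=1}^m f_j(T_j)\ \ge\ \left(1-\frac1e-\eta\right)\mathrm{OPT}.$$

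*Proof.* Each of the $l$ rounds makes $O(mn)$ oracle calls and solves one linear program with $O(mn)$ variables and constraints, so the running time is polynomial.

Let $D_t$ be the value of $\sum_j\big(f_j(O_j)-f_j(T_j)\big)$ after $t$ rounds, so that $D_0=\mathrm{OPT}$. Condition on the first $t-1$ rounds, which determine the current $T_j$, $J$ and $\mathbf x$. By (2),

$$\begin{aligned}
\mathbf E[D_{t-1}-D_t\mid\text{past}]
&=\frac1l\sum_{j\in J}\sum_i x_{ij}\,f_j(a_i\mid T_j)\\
&\ge\frac1l\sum_{j\in J}\sum_{a\in O_j}f_j(a\mid T_j) &&\text{since }\mathbf x^\star\in P\\
&\ge\frac1l\sum_{j\in J}\big(f_j(O_j)-f_j(T_j)\big) &&\text{by (1) and monotonicity}\\
&\ge\frac1l\Big(D_{t-1}-\sum_{j\notin J}f_j(O_j)\Big) &&\text{since }f_j(T_j)\ge0.
\end{aligned}$$

The numbers $f_j(O_j)$ are not random, so taking expectations gives

$$\mathbf E D_t\le\Big(1-\frac1l\Big)\mathbf E D_{t-1}+\frac1l\sum_j q_{jt}\,f_j(O_j).$$

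We iterate this inequality, bound by $1$ the powers of $1-1/l$ that multiply the nonnegative error terms, and apply Lemma 3.1:

$$\mathbf E D_l\le\Big(1-\frac1l\Big)^l\mathrm{OPT}+\sum_j f_j(O_j)\cdot\frac1l\sum_{t=1}^l q_{jt}\le\Big(\frac1e+\eta\Big)\mathrm{OPT}.$$

The value of the output is $\mathrm{OPT}-D_l$. □

*Proof of Theorem 1.1.* If the normalization in Section 2 lowered $k$, then $k=l$ afterwards and $\eta=0$. Otherwise, $\eta\le 1/(2\sqrt k)\le 1/k^{1/2-\epsilon}$. In both cases Theorem 3.2 gives the required ratio. □

**Random bits.** As usual, we have allowed exact sampling with rational probabilities. With only fair bits, one can use rejection sampling and return empty sets if it exceeds a polynomial time limit. The limit can be chosen so that this has probability at most $\delta$. The resulting loss is at most $\delta\cdot\mathrm{OPT}$, which Theorem 1.1 allows.

**Different budgets.** Suppose function $j$ has its own budget $1\le k_j\le l$. Use $k_j$ in place of $k$ in the size of $O_j$, in $P$, and in the definition of full. The same proof then replaces the loss $\eta\cdot\mathrm{OPT}$ by $\sum_j\frac12\sqrt{1/k_j-1/l}\;f_j(O_j)$.

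## 4. Weighted Greedy

We now improve the guarantee for small $k$. The idea is to give more weight to a function with little room left, since it has fewer chances to make up for a poor offer.

**The weights.** Let $p=k/l$ and $\beta=1-1/k$, and let $B_u$ be binomial with parameters $u$ and $p$. With the convention $0^0=1$, define

$$r_u(c)=\mathbf E\,\beta^{\min\{c,B_u\}}\qquad(0\le u\le l,\ \ 0\le c\le k).$$

Then $r_0(c)=r_u(0)=1$. Conditioning on one trial gives, for $c\ge1$,

$$r_{u+1}(c)=(1-p)\,r_u(c)+p\beta\,r_u(c-1). \tag{4}$$

In particular, these numbers can be computed in polynomial time.

**The algorithm.** WEIGHTED-GREEDY is Algorithm 1 with two changes.

1. Function $j$ has a counter $c_j$, initially $k$, and we set $J=\{j:c_j\ge1\}$. The counter drops by one whenever $j\in J$ receives an offer, even of an element already in $T_j$.
2. In a round that is followed by $u$ further rounds, the terms of each $j\in J$ in the objective of the linear program are multiplied by $w_j=r_u(c_j-1)$.

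The algorithm still runs in polynomial time, returns a feasible solution, and satisfies (2).

**Theorem 4.1.** *The expected approximation ratio of* WEIGHTED-GREEDY *is at least*

$$1-r_l(k)\ \ge\ 1-\frac1e-\Big(1-\frac1k\Big)^k\eta\ >\ 0.54 .$$

*Proof.* Let $d_j=f_j(O_j)-f_j(T_j)$, and let $\Phi_u$ be the value of $\sum_j r_u(c_j)\,d_j$ when $u$ rounds remain. Condition on the past when $u+1$ rounds remain. In the next round, the term of a function $j\notin J$ does not change, since $r_u(0)=r_{u+1}(0)$.

For $j\in J$, put $g_j=\frac1l\sum_i x_{ij}f_j(a_i\mid T_j)$. By (2), the expected term of $j$ after the round is

$$(1-p)\,r_u(c_j)\,d_j+w_j\,(p\,d_j-g_j)=r_{u+1}(c_j)\,d_j+w_j\Big(\frac{d_j}{l}-g_j\Big),$$

where the equality uses (4) and $p-p\beta=1/l$. The weights are nonnegative, so comparing $\mathbf x$ with $\mathbf x^\star$ as in Theorem 3.2 gives $\sum_{j\in J}w_jg_j\ge\frac1l\sum_{j\in J}w_jd_j$. Hence $\mathbf E\Phi_u\le\mathbf E\Phi_{u+1}$. Since $\Phi_l=r_l(k)\,\mathrm{OPT}$ and $\Phi_0$ is the final gap to $\mathrm{OPT}$, the ratio is at least $1-r_l(k)$.

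For an integer $b>k$, Bernoulli's inequality gives $1-\beta^{b-k}\le(b-k)/k$. Therefore $\beta^{\min\{k,b\}}\le\beta^b+\beta^k(b-k)^+/k$ for every integer $b\ge0$. By (3),

$$r_l(k)\le(1-p+p\beta)^l+\beta^k\eta=\Big(1-\frac1l\Big)^l+\beta^k\eta\le\frac1e+\beta^k\eta .$$

Finally, $\beta^k\eta\le\beta^k/(2\sqrt k)$. For $k=1,2,3,4$ this is at most $0$, $0.089$, $0.086$ and $0.080$, respectively. For $k\ge5$ it is at most $1/(2e\sqrt5)<0.083$. As $1-1/e>0.632$, the ratio exceeds $0.54$. □

## 5. Related Work

The problem, the constraints defining $P$, and the conditional sampling probabilities $x_{ij}/x_i$ are due to Balkanski et al. (2016). They use these probabilities once, to round the output of continuous greedy. For constant $k$, they also state a ratio close to $1/2$ for local search. That algorithm is deterministic, whereas Theorem 4.1, like Theorem 1.1, holds in expectation.

Stan et al. (2017) gave a greedy algorithm with replacements that also handles matroid constraints in the second stage. Its ratio is $(1-e^{-2})/2\approx0.43$, so it does not imply Theorem 1.1. Mitrovic et al. (2018) studied streaming and distributed versions, and Tang (2023) gave a ratio of $1/(2e)$ for non-monotone functions. Nikolaou et al. (2025) obtained $(1-1/e)(1-e^{-k}k^k/k!)$, even online, for the subclass of weighted threshold potentials. Their proof uses a concave relaxation, pipage rounding and contention resolution. We know of no earlier proof of Theorem 1.1 that avoids the multilinear extension.

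The closest work in technique is that of Spaeh and Miyauchi (2025). They maximize the minimum of several submodular functions by solving a linear program in each greedy round and sampling one element from its solution. They justify each round by comparison with the uniform distribution on an optimal set. Algorithm 1 follows the same pattern. Their problem has no second-stage budgets, and our contribution is the treatment of these budgets: we fix the offer rate at $k/l$, and we charge the rounds in which $j$ is full to the constant $f_j(O_j)$. As a result, we never have to control the correlation between the size of $T_j$ and its value, which is the task of contention resolution in the original proof.

The basic recurrence is that of Nemhauser et al. (1978), and estimate (3) is standard. Discrete random processes have replaced continuous greedy in other settings, including the random greedy algorithm of Buchbinder et al. (2014) and the Poisson process of Ganz Rozenman et al. (2026) for matroids. The time-dependent weights in Section 4 are in the spirit of the distorted greedy algorithm of Harshaw et al. (2019).

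## 6. Conclusions

We have shown that the asymptotic $1-1/e$ guarantee for two-stage submodular maximization follows from the ordinary greedy argument and one variance computation. The proof also sharpens the error term to $1/(2\sqrt k)$ and removes the parameter $\epsilon$. Small changes to the algorithm cover small values of $k$ and, as Appendix A shows, non-monotone functions.

## Appendix

### A. Non-monotone submodular functions

Balkanski et al. (2016, Theorem 7.6) extend Theorem 1.1 to nonnegative submodular functions that need not be monotone, with $1/e$ in place of $1-1/e$. We recover this extension by combining Lemma 3.1 with the random greedy recurrence of Buchbinder et al. (2014).

We make two changes to Algorithm 1. The linear program uses the coefficients $f_j(a_i\mid T_j)^+$, and a function $j\in J$ adds an offered element only if its marginal value is positive. Equation (2), Lemma 3.1, feasibility and the running time are unaffected. Inequality (1) did not use monotonicity.

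**Theorem A.1.** *For nonnegative submodular functions, the modified algorithm has expected approximation ratio at least $1/e-\eta$.*

*Proof.* We may still take $|O|=l$, but now we only have $|O_j|\le k$. Choose sets $O_j'$ of size $k$ with $O_j\subseteq O_j'\subseteq O$. The indicator vector of $O,O_1',\dots,O_m'$ lies in $P$.

We first show that after $t$ rounds,

$$\mathbf E f_j(O_j\cup T_j)\ge(1-1/l)^t f_j(O_j). \tag{5}$$

Condition on the past at the start of a round. Let $U=O_j\cup T_j$ and $A=\{a:f_j(a\mid U)<0\}$. At most one element joins $T_j$ in the round, and by (2) each does so with probability at most $1/l$. By (1) and nonnegativity, the expected change in $f_j(O_j\cup T_j)$ is thus at least

$$\frac1l\sum_{a\in A}f_j(a\mid U)\ge\frac1l\big(f_j(A\cup U)-f_j(U)\big)\ge-\frac1l f_j(U).$$

Induction gives (5).

Next, comparison with the indicator vector above shows that the conditional expected gain of a round is at least

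$$\frac1l\sum_{j\in J}\sum_{a\in O'_j}f_j(a\mid T_j)^+\ge\frac1l\sum_{j\in J}\sum_{a\in O_j}f_j(a\mid T_j)\ge\frac1l\sum_{j\in J}\big(f_j(O_j\cup T_j)-f_j(T_j)\big).$$

For $j\notin J$, submodularity and nonnegativity bound the missing term:

$$f_j(O_j\cup T_j)-f_j(T_j)\le f_j(O_j)-f_j(O_j\cap T_j)\le f_j(O_j).$$

Let $V_t$ be the expected value of the solution after $t$ rounds. Taking expectations and using (5),

$$V_t\ge\Big(1-\frac1l\Big)V_{t-1}+\frac1l\Big(1-\frac1l\Big)^{t-1}\mathrm{OPT}-\frac1l\sum_j q_{jt}\,f_j(O_j).$$

Iterating from $V_0\ge0$ and applying Lemma 3.1 gives

$$V_l\ge\Big(1-\frac1l\Big)^{l-1}\mathrm{OPT}-\eta\,\mathrm{OPT}\ge\Big(\frac1e-\eta\Big)\mathrm{OPT}.\qquad\square$$
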